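# A Short Derivation of the Limiting Distribution of Cole's Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cole's coefficient divides the covariance of two events by its largest attainable size in the relevant direction. Pohle, Dimitriadis and Wermuth found that its plug-in estimator has five limiting regimes, three of them nonstandard, and derived them separately. We obtain all five from one limit. The coefficient is a maximum plus a minimum of smooth ratios, so independence and balanced margins both become ties among these ratios, and one application of the ordinary delta method suffices. The assumptions are the original ones: all four cells have positive probability, and the data are iid or form a stationary ergodic adapted mixingale of size $-1$ with positive definite long-run covariance matrix. Under the same assumptions we recover the normal limits for Yule's $Q$ and the phi coefficient. We also include short proofs that Cole's coefficient and $Q$ are proper dependence measures and that the phi coefficient is not.

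## 1 Introduction

A measure of dependence between two events should reach $-1$ and $1$ under perfect dependence, whatever the marginal probabilities are. Pohle, Dimitriadis and Wermuth (2024), henceforth PDW, include this requirement in their definition of a *proper* measure, and they show that Cole's coefficient $C$ and Yule's $Q$ are proper. Their main technical result, Proposition 6.5, is the limiting distribution of the estimator of $C$. The difficulty is that the normalization of $C$ switches with the sign of the covariance, and each of its two versions has a kink as a function of the margins. We give a proof in which both features are handled by the same elementary step.

### 1.1 Motivating Example

PDW open with the smallpox data of Yule (1912), shown in Table 1.

| | recovery | death | |
|---|---|---|---|
| vaccinated | 197 | 2 | 199 |
| unvaccinated | 139 | 19 | 158 |
| | 336 | 21 | 357 |

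*Table 1: Smallpox cases in Leicester, 1892/93.*

Divide the covariance by each of the four cell probabilities that independence would produce. The off-diagonal cells give $0.83$ and $0.07$, and the diagonal cells give $0.05$ and $1.04$. Cole's coefficient is
$$\max(0,\,0.83,\,0.07)+\min(0,\,0.05,\,1.04)=0.83 .$$
A small perturbation of the table does not change which entries attain the maximum and the minimum. Near this table, $C$ is therefore a single smooth ratio. Nonstandard behavior can arise only where several entries tie, and then only the tied entries matter.

### 1.2 Plan of the Paper

Section 2 fixes notation and recalls the axioms of PDW. Section 3 states the representation used in the example and settles which measures are proper. Section 4 gives the sampling assumptions and the limiting distributions for tables with positive cells. The main result is Proposition 4.5. Section 5 concludes.

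All proofs are in the Appendix. They rely on a standard central limit theorem (CLT), the ordinary delta method and basic properties of weak convergence. No result of PDW is used.

### 1.3 Literature

The coefficient of Cole (1949) is known in population genetics as $D'$ (Lewontin, 1964). Under positive dependence it agrees with the homogeneity coefficient of Loevinger (1948). The ratios in our example are classical. So is the fact that, under positive dependence, $C$ is the larger of two of them and the phi coefficient is their geometric mean; see Warrens (2008) for an account.

The limit laws stated below are due to PDW. Earlier, Mangin et al. (2008) derived the asymptotic distribution of the estimator of the unsigned measure $|D'|$ and found it to be non-normal under independence and under equal allele frequencies. We know that article only from its abstract. The proof in PDW is the only one we know of for the signed coefficient with serially dependent data.

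It is a standard idea that the limit of an estimated maximum involves only the population maximizers (Shapiro, 1991). Holzmann and Klar (2023, Theorem 3) and Wermuth (2025, Proposition 6.4) give results of this kind for other dependence measures, which are defined as maxima. Wermuth also notes that the directional delta method of Fang and Santos (2019) is an alternative route to his result. Our contribution is to write the signed coefficient $C$ so that the elementary maximizer argument covers the sign change and both kinks at once.

## 2 Dependence Concepts for Events

### 2.1 Setup

Let $A$ and $B$ be events with $p:=\mathbb P(A)\in(0,1)$, $q:=\mathbb P(B)\in(0,1)$ and $r:=\mathbb P(A\cap B)$. The cells of the contingency table are
$$a:=r,\qquad b:=p-r,\qquad c:=q-r,\qquad d:=1-p-q+r,$$
and the covariance is $\sigma:=r-pq=ad-bc$.

The cells are nonnegative exactly when $r$ lies between $r^-:=\max(0,p+q-1)$ and $r^+:=\min(p,q)$. *Perfect positive dependence* means $bc=0$, that is, $r=r^+$. *Perfect negative dependence* means $ad=0$, that is, $r=r^-$.

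Under independence the cells $b,c,a,d$ would equal the positive numbers
$$e_1:=p(1-q),\qquad e_2:=(1-p)q,\qquad e_3:=pq,\qquad e_4:=(1-p)(1-q).$$
The covariance thus ranges from $-m^-$ to $m^+$, where
$$m^+:=r^+-pq=\min(e_1,e_2),\qquad m^-:=pq-r^-=\min(e_3,e_4). \tag{1}$$
We also write $v:=p(1-p)q(1-q)=e_1e_2=e_3e_4$.

### 2.2 Desirable Properties

The following is Definition 3.2 of PDW in this notation.

**Definition 2.1 (Proper Dependence Measure).** A function $\delta$ of $(p,q,r)$ is *proper* if the following hold.

- (A) *Normalization:* $|\delta|\le 1$.
- (B) *Independence:* $\delta=0$ exactly when $r=pq$.
- (C) *Attainability:* $\delta=1$ exactly when $r=r^+$, and $\delta=-1$ exactly when $r=r^-$.
- (D) *Monotonicity:* for fixed $p$ and $q$, $\delta$ is strictly increasing in $r$.
- (E) *Symmetry:* interchanging $A$ and $B$ preserves $\delta$, and replacing $B$ by its complement turns $\delta$ into $-\delta$.

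## 3 Proper and Improper Dependence Measures

**Definition 3.1.** Cole's coefficient, Yule's $Q$ and the phi coefficient are
$$C:=\frac{\sigma\,\mathbf 1\{\sigma>0\}}{m^+}+\frac{\sigma\,\mathbf 1\{\sigma<0\}}{m^-},\qquad Q:=\frac{ad-bc}{ad+bc},\qquad \phi:=\frac{\sigma}{\sqrt v}.$$

To remove the case distinction from $C$, put $C_0:=0$ and $C_j:=\sigma/e_j$ for $j=1,\dots,4$. Each $C_j$ is a smooth function of $(p,q,r)$.

**Lemma 3.2.** *For every $t\in\mathbb R$,*
$$\max\Big(0,\frac t{e_1},\frac t{e_2}\Big)+\min\Big(0,\frac t{e_3},\frac t{e_4}\Big)=\frac{t\,\mathbf 1\{t>0\}}{m^+}+\frac{t\,\mathbf 1\{t<0\}}{m^-}. \tag{2}$$
*In particular,*
$$C=\max(C_0,C_1,C_2)+\min(C_0,C_3,C_4). \tag{3}$$

The next two statements are Propositions 5.2, 5.4 and 4.4 of PDW. They are not needed for the limit of Cole's coefficient.

**Proposition 3.3.** *$C$ and $Q$ are proper.*

**Proposition 3.4.** *$\phi$ satisfies (A), (B), (D) and (E), but violates (C).*

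## 4 Statistical Inference

### 4.1 Estimators and Asymptotic Distributions

We observe pairs $(X_i,Y_i)$, $i=1,\dots,n$, each distributed as $(\mathbf 1_A,\mathbf 1_B)$. Let
$$\mathbf W_i:=(X_i,Y_i,X_iY_i)^\top,\qquad \theta:=(p,q,r)^\top,\qquad \widehat\theta_n:=\frac1n\sum_{i=1}^n\mathbf W_i .$$
The estimators $\widehat C_n$, $\widehat C_{j,n}$, $\widehat Q_n$ and $\widehat\phi_n$ are obtained by replacing $\theta$ with $\widehat\theta_n$. If an empirical margin equals $0$ or $1$, we set them to zero. Gradients $\nabla$ are row vectors with respect to $(p,q,r)$, evaluated at $\theta$.

**Assumption 4.1.** We have $0<p,q<1$ and $r^-<r<r^+$. Equivalently, $a,b,c,d>0$.

**Assumption 4.2.** The pairs $(X_i,Y_i)$ are iid, and $\Omega:=\operatorname{Var}(\mathbf W_i)$.

**Assumption 4.3.** The sequence $\mathbf W_i-\theta$ is a stationary ergodic adapted mixingale of size $-1$, and $\Omega:=\lim_{n}\operatorname{Var}\big(n^{-1/2}\sum_{i=1}^n\mathbf W_i\big)$ is positive definite.

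These are Assumptions 6.1–6.3 of PDW, the last one as spelled out in their Appendix C, with the centering made explicit. Mixingales are defined in Appendix A.3. Throughout, $\mathbf U\sim\mathcal N(0,\Omega)$ and $\Delta:=(\nabla\sigma)^\top=(-q,-p,1)^\top$.

We begin with Yule's $Q$.

**Proposition 4.4.** *Under Assumption 4.1 and either Assumption 4.2 or 4.3,*
$$(J_g\Omega J_g^\top)^{-1/2}\sqrt n\,(\widehat Q_n-Q)\xrightarrow{d}\mathcal N(0,1),$$
*where*
$$J_g:=\frac{2}{(ad+bc)^2}\Big((q-1)r(q-r),\ \ (p-1)r(p-r),\ \ pq(1-p-q+2r)-r^2\Big).$$

For Cole's coefficient, let $I^+\subseteq\{0,1,2\}$ be the set of indices attaining the maximum in (3), and let $I^-\subseteq\{0,3,4\}$ be the set of those attaining the minimum. To state the result also in the form given by PDW, define
$$(V_1,V_2,V_3,V_4):=(U_1,\ U_2,\ qU_1+pU_2,\ \Delta^\top\mathbf U),\qquad \Lambda^\pm:=\Big(\frac1{m^\pm},\ -\frac{\sigma}{(m^\pm)^2}\Big),$$
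$$J_{h^+}:=\begin{pmatrix}-q&-p&1\\ \mathbf 1\{p<q\}-q&\mathbf 1\{q<p\}-p&0\end{pmatrix},$$
$$J_{h^-}:=\begin{pmatrix}-q&-p&1\\ q-\mathbf 1\{p+q>1\}&p-\mathbf 1\{p+q>1\}&0\end{pmatrix}.$$

**Proposition 4.5.** *Under Assumption 4.1 and either Assumption 4.2 or 4.3,*
$$\sqrt n\,(\widehat C_n-C)\xrightarrow{d}L:=\max_{j\in I^+}\nabla C_j\,\mathbf U+\min_{j\in I^-}\nabla C_j\,\mathbf U. \tag{4}$$
*The limit takes the following forms.*

1. *If $\sigma=0$, then for some $Z\sim\mathcal N(0,1)$,*
$$(\Delta^\top\Omega\Delta)^{-1/2}L=\frac{Z\,\mathbf 1\{Z>0\}}{m^+}+\frac{Z\,\mathbf 1\{Z<0\}}{m^-}.$$
2. *If $\sigma>0$ and $p\ne q$, then $\big(\Lambda^+J_{h^+}\Omega J_{h^+}^\top(\Lambda^+)^\top\big)^{-1/2}L\sim\mathcal N(0,1)$.*
3. *If $\sigma>0$ and $p=q$, then*
$$L=\Lambda^+\begin{pmatrix}V_4\\ V_1-V_3-\mathbf 1\{V_1>V_2\}(V_1-V_2)\end{pmatrix}.$$
4. *If $\sigma<0$ and $p\ne 1-q$, then $\big(\Lambda^-J_{h^-}\Omega J_{h^-}^\top(\Lambda^-)^\top\big)^{-1/2}L\sim\mathcal N(0,1)$.*
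5. *If $\sigma<0$ and $p=1-q$, then*
$$L=\Lambda^-\begin{pmatrix}V_4\\ V_3-\mathbf 1\{V_1>-V_2\}(V_1+V_2)\end{pmatrix}.$$

Together with (4), items 1–5 are Proposition 6.5 of PDW. We finish with the phi coefficient.

**Proposition 4.6.** *Under Assumption 4.1 and either Assumption 4.2 or 4.3,*
$$(J_l\Omega J_l^\top)^{-1/2}\sqrt n\,(\widehat\phi_n-\phi)\xrightarrow{d}\mathcal N(0,1),$$
*where*
$$J_l:=\frac1{\sqrt v}\left[\Delta^\top-\frac\sigma2\Big(\frac{1-2p}{p(1-p)},\ \frac{1-2q}{q(1-q)},\ 0\Big)\right].$$

### 4.2 Comparison with the Original Proof

PDW split $\sqrt n(\widehat C_n-C)$ according to the signs of the true and the estimated covariance. They bound the terms with the wrong estimated sign in $L_1$, using Chebyshev's inequality and two moments of the sample covariance. They then derive a limit separately in each of the five regimes. In two of these they first expand the estimated normalization into terms with random indicators.

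Our proof of (4) has no case distinction, no moment bound and no remainder term to estimate. It rests on the identity (5) below, which holds exactly with probability tending to one. The five regimes appear only after the limit has been taken, when $I^+$ and $I^-$ are read off. Since only the smooth ratios $C_j$ are differentiated, no directional delta method is needed either.

For $Q$, PDW show that $p(q-2r)+r(1-2q+2r)$ does not vanish by locating its roots in four regions of the unit square (their Lemma E.4). This polynomial equals $ad+bc$, so Assumption 4.1 makes it positive.

## 5 Conclusion

The sign change and the kinks of Cole's coefficient are all ties in the representation (3). For tables with positive cells, under iid sampling or the mixingale condition of Assumption 4.3, this reduces its limit theory to the delta method for four smooth ratios. The sampling scheme enters only through the CLT for $\widehat\theta_n$, so the proof applies unchanged whenever such a CLT holds with a positive definite covariance matrix.

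## Appendix A: Proofs

### A.1 Proofs for the Results in Section 3

*Proof of Lemma 3.2.* By (1), the two terms on the left of (2) are $t/m^+$ and $0$ if $t\ge0$, and they are $0$ and $t/m^-$ if $t\le0$. Taking $t=\sigma$ gives (3). ∎

*Proof of Proposition 3.3.* Fix $p$ and $q$. By (1), $r^-<pq<r^+$. For (A)–(D) it suffices that the measure is strictly increasing in $r\in[r^-,r^+]$ and takes the values $-1,0,1$ at $r^-,pq,r^+$. The coefficient $C$ is the piecewise linear interpolant of these three values, so it has this property.

As $r$ runs from $r^-$ to $r^+$, the product $ad$ increases strictly from $0$, and $bc$ decreases strictly to $0$. Hence $ad+bc>0$, and $Q=2ad/(ad+bc)-1$ increases strictly from $-1$ to $1$. It vanishes at $r=pq$, where $ad=bc$.

Interchanging $A$ and $B$ preserves $\sigma$, $m^+$, $m^-$, $ad$ and $bc$. Replacing $B$ by its complement reverses the sign of $\sigma$, exchanges $m^+$ with $m^-$, and exchanges $ad$ with $bc$. This gives (E) for both measures. ∎

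*Proof of Proposition 3.4.* The number $v>0$ does not depend on $r$ and is preserved by both operations in (E). Thus $\phi$ inherits (B), (D) and (E) from $\sigma$. By (1), $\sqrt v\ge m^\pm$, so $|\phi|\le|C|\le1$.

At $r=r^+$ we have $\phi=\min(e_1,e_2)/\sqrt{e_1e_2}$. Since $e_1-e_2=p-q$, this is less than $1$ whenever $p\neq q$. ∎

### A.2 Proofs for the Asymptotic Results in Section 4

Each proof applies Lemma A.1, which combines the CLT for $\widehat\theta_n$ with the ordinary delta method. The lemma implies $\widehat\theta_n\to\theta$ in probability, so the empirical margins lie in $(0,1)$ with probability tending to one.

*Proof of Proposition 4.4.* Since $ad+bc>0$, the function $Q$ is smooth near $\theta$. We have $\nabla(ad)=(-a,-a,a+d)$ and $\nabla(bc)=(c,b,-b-c)$. The quotient rule gives
$$\nabla Q=\frac{2\,[bc\,\nabla(ad)-ad\,\nabla(bc)]}{(ad+bc)^2}=\frac{2\,\big(-ac(b+d),\ -ab(c+d),\ bc(a+d)+ad(b+c)\big)}{(ad+bc)^2}.$$
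This vector is nonzero by Assumption 4.1, and inserting the definitions of the cells shows that it equals $J_g$. Apply Lemma A.1. ∎

*Proof of Proposition 4.5.*

**The limit.** By Lemma A.1, jointly in $j=0,\dots,4$,
$$G_{j,n}:=\sqrt n\,(\widehat C_{j,n}-C_j)\xrightarrow{d}G_j:=\nabla C_j\,\mathbf U .$$
In particular $\widehat C_{j,n}\to C_j$ in probability. With probability tending to one, every strict inequality between two of the $C_j$ therefore also holds between their estimators. In the sample version of (3), the maximum is then attained in $I^+$ and the minimum in $I^-$. Because $C_j$ is constant on each of these sets, subtracting (3) from its sample version gives
$$\sqrt n\,(\widehat C_n-C)=\max_{j\in I^+}G_{j,n}+\min_{j\in I^-}G_{j,n} \tag{5}$$
with probability tending to one. The continuous mapping theorem yields (4).

**The explicit forms.** We have $G_0=0$. For $j\ge1$, put $D_j:=\nabla e_j\,\mathbf U$. The quotient rule gives
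$$G_j=\frac{V_4}{e_j}-\frac{\sigma}{e_j^2}\,D_j,\qquad (D_1,D_2,D_3,D_4)=(V_1-V_3,\ V_2-V_3,\ V_3,\ V_3-V_1-V_2). \tag{6}$$

If $\sigma=0$, all $C_j$ vanish, so $I^+=\{0,1,2\}$ and $I^-=\{0,3,4\}$. Then $L$ is the left side of (2) at $t=V_4\sim\mathcal N(0,\Delta^\top\Omega\Delta)$. This is item 1.

If $\sigma>0$, then $I^-=\{0\}$ and $I^+=\{j\in\{1,2\}:e_j=m^+\}$. If $\sigma<0$, then $I^+=\{0\}$ and $I^-=\{j\in\{3,4\}:e_j=m^-\}$. The coefficient of $D_j$ in (6) has the sign of $-\sigma$, so in both cases the extremum in (4) selects the smallest $D_j$. With $\pm$ denoting the sign of $\sigma$,
$$L=\Lambda^\pm\Big(V_4,\ \min_{j\in I^\pm}D_j\Big)^\top .$$

Since $e_1-e_2=p-q$ and $e_3-e_4=p+q-1$, the set $I^\pm$ has two elements exactly in the situations of items 3 and 5. These items follow from (6) and $\min(x,y)=x-\mathbf 1\{x>y\}(x-y)$.

Otherwise $I^\pm=\{j\}$, and the rows of $J_{h^\pm}$ are $\nabla\sigma$ and $\nabla e_j$. Hence $L=\Lambda^\pm J_{h^\pm}\mathbf U$, which gives items 2 and 4. The variances inverted in items 1, 2 and 4 are positive, because $\Omega$ is positive definite and the last entries of $\Delta$ and $\Lambda^\pm J_{h^\pm}$ are $1$ and $1/m^\pm$. ∎

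*Proof of Proposition 4.6.* Since $v>0$, the function $\phi$ is smooth near $\theta$, with $\nabla\phi=v^{-1/2}\big(\nabla\sigma-\tfrac\sigma2\nabla\log v\big)=J_l$. The last entry is $v^{-1/2}\ne0$. Apply Lemma A.1. ∎

### A.3 Additional Lemma

A real sequence $(\xi_i)_{i\in\mathbb Z}$ is an *adapted mixingale of size $-1$* if it is square integrable, is adapted to a filtration $(\mathcal F_i)$, and satisfies
$$\big\|\mathbb E(\xi_i\mid\mathcal F_{i-k})\big\|_2\le K_i\gamma_k\qquad(k\ge0)$$
with finite constants $K_i$ and $\gamma_k=O(k^{-1-\varepsilon})$ for some $\varepsilon>0$. For vectors this is required of each component, with a common filtration. We use two textbook results.

- **Mixingale CLT** (White, 2001, Theorem 5.16). If such a sequence is stationary and ergodic, then $\operatorname{Var}(n^{-1/2}\sum_{i=1}^n\xi_i)$ converges to some $s^2<\infty$. If $s^2>0$, then $n^{-1/2}\sum_{i=1}^n\xi_i\xrightarrow{d}\mathcal N(0,s^2)$.
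- **Delta method** (van der Vaart, 1998, Theorem 3.1). If $\sqrt n(T_n-\theta)\xrightarrow{d}T$ and $f$ is differentiable at $\theta$ with Jacobian $\nabla f$, then $\sqrt n(f(T_n)-f(\theta))\xrightarrow{d}\nabla f\,T$.

PDW start from the same two results, and the following routine step matches theirs.

**Lemma A.1.** *Under Assumption 4.1 and either Assumption 4.2 or 4.3, $\Omega$ is positive definite, and*
$$\sqrt n\,\big(f(\widehat\theta_n)-f(\theta)\big)\xrightarrow{d}\nabla f\,\mathbf U$$
*for every vector-valued $f$ that is differentiable at $\theta$. For real-valued $f$ with $\nabla f\ne0$, the limit is centered normal with variance $\nabla f\,\Omega\,(\nabla f)^\top>0$.*

*Proof.* By the delta method, it suffices to show that $\Omega$ is positive definite and that $\sqrt n(\widehat\theta_n-\theta)\xrightarrow{d}\mathbf U$.

Under Assumption 4.2, the convergence is the classical multivariate CLT. By Assumption 4.1, $\mathbf W_i$ takes each of the affinely independent values $(0,0,0)$, $(1,0,0)$, $(0,1,0)$ and $(1,1,1)$ with positive probability. No nonzero linear form in $\mathbf W_i$ is therefore almost surely constant, so $\Omega$ is positive definite.

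Under Assumption 4.3, $\Omega$ is positive definite by hypothesis. Let $\lambda\ne0$. The sequence $\lambda^\top(\mathbf W_i-\theta)$ is stationary and ergodic, and by Minkowski's inequality it is an adapted mixingale of size $-1$. Its limiting variance is $\lambda^\top\Omega\lambda>0$. The mixingale CLT and the Cramér–Wold device give the convergence. ∎
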